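# MINIMAX RATES FOR CONDITIONAL DISTRIBUTION FUNCTIONS WHEN COVARIATES ARE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Chen and Müller (2012) proved that a conditional distribution function following a generalized functional linear model can be estimated consistently at a new predictor, uniformly over an interval of response levels. We determine the optimal rate for such uniform estimation. We assume fully observed predictors with eigenvalues $O(k^{-r})$ for a known $r>1$, a continuous response, and slope functions with a known bound in $L^2$. Independence of the principal components, higher moments and smoothness in the response level are not required. The minimax rate in probability is $n^{-r/(2r+2)}$ for $r>1+\sqrt2$ and $(\log n/n)^{(r^2-1)/(2r^2+2)}$ for $r<1+\sqrt2$. At $r=1+\sqrt2$ it is determined up to a logarithmic factor. The rates hold on the whole real line for the logit link, and between any two fixed probability levels for other smooth links. They are attained by a new multilevel estimator. The truncated likelihood estimator, with any deterministic number of components, is polynomially slower in the worst case.

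**KEY WORDS:** Conditional Distribution Function, Conditional Quantile, Distribution Regression, Functional Data Analysis, Kolmogorov Distance, Minimax Rate.

## 1. Introduction

A conditional reference chart reports many quantiles of an outcome $Y$, such as adult height, for one subject with an observed history $X$. Its accuracy is governed by the largest error of the estimated distribution function of that subject. Chen and Müller (2012) estimated this function by regressing the indicators $I(Y\le y)$ on the leading functional principal components (FPCs) of $X$. Their main theorem states that $\sup_{y\in I}|\hat F(y\mid X)-F(y\mid X)|\to0$ in probability, for a suitable sequence of truncation points. It takes the FPCs to be known and independent, and $F(y\mid X)$ to be almost surely bounded away from 0 and 1 on the interval $I$. No rate is given.

For a single binary response, optimal rates are well understood. Dou *et al.* (2012) obtained them for slope estimation in functional exponential families. For eigenvalues of order $k^{-r}$, the optimal root mean squared prediction error is $n^{-r/(2r+2)}$; see Cai and Yuan (2012) for the linear model and Wu *et al.* (2026) for generalized linear models with sub-Gaussian predictors. These results do not control a supremum over $y$ taken separately for each subject.

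For vector covariates, fitting a binary regression at every level is known as distribution regression (Foresi and Peracchi, 1995; Chernozhukov *et al.*, 2013). Theory that is uniform in $y$ covers sparse high-dimensional models (Belloni *et al.*, 2018) and partitioning estimators (Cattaneo *et al.*, 2024). For functional covariates, minimax rates are available in other models, notably linear quantile regression (Kato, 2012) and the fully nonparametric model (Chagny and Roche, 2014). Hörmann *et al.* (2021) proved uniform consistency under a linear model with independent errors, and Hu *et al.* (2026) proposed a neural network estimator. To our knowledge, the optimal rate in the setting of Chen and Müller has not been determined.

We find this rate for bounded slopes and polynomially decaying eigenvalues, apart from a logarithmic gap at $r=1+\sqrt2$. For $r>1+\sqrt2$, the entire distribution function can be estimated at the rate known for one binary response, without a logarithmic loss. For $r<1+\sqrt2$, no estimator achieves this. When $r=2$, for example, the exponent is $3/10$ rather than $1/3$, and the worst-case exponent of the truncated likelihood estimator is at most $1/4$.

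Section 2 describes the model and the error criterion, and section 3 constructs the estimator. The results are stated in section 4 and discussed in section 5. All proofs are in the Appendix.

## 2. Modeling Conditional Distributions and Measuring Errors

Let $X$ be a square integrable random element of $L^2(\mathcal T)$, with mean $\mu$ and covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $g$ be a known link and $G=g^{-1}$. The model is

$$F(y\mid x)=G\{\beta_0(y)+\langle\beta(y),x\rangle\}=G(\langle\theta(y),z\rangle),\qquad z=(1,x),\quad\theta(y)=(\beta_0(y),\beta(y)),\tag{1}$$

for all $y$ and all $x$ in a set of probability one. Centering of $X$ is absorbed in the intercept, which may be infinite where $P(Y\le y)\in\{0,1\}$. We identify $x$ with $z\in\mathbb R\oplus L^2(\mathcal T)$.

The data are independent copies $(X_i,Y_i)$ of $(X,Y)$, and $X$ denotes the predictor of a new subject. For convenience the sample size is $2n$.

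For $0\le\zeta<1/2$, let $[t]_\zeta=\min\{\max(t,\zeta),1-\zeta\}$. The error of an estimator $\tilde F$ at $x$ is

$$\mathcal E_\zeta(\tilde F,x)=\sup_{y\in\mathbb R}\big|[\tilde F(y\mid x)]_\zeta-[F(y\mid x)]_\zeta\big|.$$

Thus $\mathcal E_0$ is the Kolmogorov distance. If $\mathcal E_\zeta<\zeta$, then $\mathcal E_\zeta$ bounds $|\tilde F-F|$ wherever $2\zeta\le F\le1-2\zeta$. It therefore controls the criterion of Chen and Müller.

## 3. Estimating the Model Components

We fit increments of $\theta(y)$ over successively finer cells, with a different ridge penalty at each level. The telescoping resembles chaining and multilevel Monte Carlo (Giles, 2008).

Put $r_0=1+\sqrt2$, $h=(r-1)/(r+1)$ and

$$\varepsilon_n=\begin{cases}n^{-r/(2r+2)},&r>r_0,\\[2pt] (\log n/n)^{(r^2-1)/(2r^2+2)},&1<r\le r_0.\end{cases}$$

Let $\tau=\varepsilon_n/\log^2n$, let $J$ be the largest integer with $2^{-hJ}\ge\tau$, and let $l_*=\lfloor(r-h)^{-1}\log_2(n/\log n)\rfloor$. For $l\ge0$, set

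$$\omega_l=1+\min(l,|l-l_*|)^2,\qquad v_l=\frac{(l+1)2^{-hl}}n,$$

$$p_l=\min\{(2^l/v_l)^{1/(r+1)},\,v_l^{-1/r}\},\qquad q_l=2^{2l/(r+1)}.$$

These choices have a simple motivation. For most predictors, monotonicity forces a cell of marginal probability $2^{-l}$ to have conditional probability at most about $2^{-hl}$. With penalty $p^{-r}$, the largest squared stochastic error over $2^l$ cells is then about $v_lp$, and the largest squared bias is about $\min(2^l,p)p^{-r}$. The value $p_l$ balances the two.

The first three steps below use a fixed integer $M$, which is selected in the fourth.

*Step 1: trimming.* For a finite collection $S$ of points $z=(1,x)$, counted with multiplicity, define

$$\Gamma(S)=\frac1n\sum_{z\in S}z\otimes z,\qquad A_p(S)=\Gamma(S)+p^{-r}\mathrm{Id}.$$

Call $S$ *$M$-balanced* if every $z\in S$ satisfies

$$\|x\|\le M,\qquad\langle z,A_p(S)^{-1}z\rangle\le M\omega_lp\quad\text{for }p\in\{p_l,q_l\},\ 0\le l\le J.\tag{2}$$

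Enlarging $S$ decreases $A_p(S)^{-1}$, so a union of balanced collections is balanced. From now on, $S$ is the largest $M$-balanced subcollection of $z_1,\dots,z_n$. This is a ridge version, at several scales, of the outlier removal of Dunagan and Vempala (2004).

*Step 2: response levels.* Let $y_u$ be the empirical $u$-quantile of $\{Y_i:n<i\le2n,\ \|X_i\|\le M\}$. If this set is empty, put $\hat F_M=0$.

The *blocks* are the intervals $[w,2w)$ and $[1-2w,1-w)$, for $w\in\{1/4,1/8,\dots\}$ with $w\ge\tau$. Each block $[a,a+w)$ is treated separately. Let $J_w$ be the largest $l$ with $w2^{-hl}\ge\tau$. The *nodes* of the block are arranged in levels

$$U_0=\{a\},\qquad U_l=\{a+jw2^{-l}:0<j<2^l,\ j\text{ odd}\},\quad1\le l\le J_w.$$

For $l\ge1$, the parent of $u\in U_l$ is $u^-=u-w2^{-l}$, a node of an earlier level. The *window* of the block is

$$\mathcal I=[\,g(a-w/2)-2BM,\ g(a+3w/2)+2BM\,],$$

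where $B$ is the slope bound in (B.2) below. Let $\psi=G/w$ on $\mathcal I$, extended affinely on both sides to a continuously differentiable function.

*Step 3: fitting increments.* Let $Z_{iu}=I(Y_i\le y_u)$. Give the node $a$ a formal parent $a^-$, with $\hat\theta_{a^-}=(t_0,0)$ and $Z_{ia^-}=G(t_0)$, where $t_0$ is the midpoint of $\mathcal I$. For $l=0,\dots,J_w$ and $u\in U_l$, set $\hat\theta_u=\hat\theta_{u^-}+\hat b_u$, where $\hat b_u$ is the zero of

$$\Psi_u(b)=\frac1n\sum_{z_i\in S}\Big\{\psi(\langle\hat\theta_{u^-}+b,z_i\rangle)-\psi(\langle\hat\theta_{u^-},z_i\rangle)-\frac{Z_{iu}-Z_{iu^-}}w\Big\}z_i+p_l^{-r}b.\tag{3}$$

The zero exists and is unique, since $\Psi_u$ is the gradient of a strongly convex function.

For $y_a\le y<y_{a+w}$, let $u$ be the largest node of the block with $y_u\le y$. Define $\hat F_M(y\mid x)$ by projecting $\langle\hat\theta_u,z\rangle$ onto $\mathcal I$ and applying $G$. Put $\hat F_M=0$ to the left of all these intervals and $\hat F_M=1$ to the right.

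*Step 4: choosing $M$.* Call $x$ *$M$-regular* if $z$ belongs to an $(M/4)$-balanced subcollection of $z_1,\dots,z_n,z$. Every $x$ is $M$-regular for large $M$. With $L$ as in (B.3) below, let $M_0^2=2L(1+\sum_kk^{-r})$, and let $M(x)$ be the smallest integer $M\ge M_0$ for which $x$ is $M$-regular. The estimators are

$$\hat F(y\mid x)=\hat F_{M(x)}(y\mid x),\qquad\hat Q(\alpha\mid x)=\inf\{y:\hat F(y\mid x)\ge\alpha\}.\tag{4}$$

No eigenfunctions need to be known or estimated.

## 4. Asymptotic Properties

We use the following conditions, with fixed $r>1$ and $B,L>0$.

(B.1) $G$ is a twice continuously differentiable distribution function with $G'>0$.

This covers the logit, probit and complementary log-log links.

(B.2) $Y$ has a continuous distribution, and $\sup_y\|\beta(y)\|\le B$.

Nothing is assumed about the smoothness of $y\mapsto\theta(y)$. We also do not require $F(y\mid X)$ to be almost surely bounded away from 0 and 1. For Gaussian $X$, that requirement would force $\langle\beta(y),X\rangle$ to be constant.

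(B.3) $\|\mu\|^2\le L$, and $\lambda_k\le Lk^{-r}$ for all $k$.

This involves only second moments. The FPCs may be dependent and heavy tailed, and no lower bounds or gaps are imposed on the eigenvalues.

(B.4) $G'/\{G(1-G)\}$ is bounded away from 0 and $\infty$, and $G''/G'$ is bounded.

This holds for the logit link. It is needed only for the upper bound with $\zeta=0$.

Let $\mathcal P$ be the class of laws satisfying (1), (B.2) and (B.3). Put $\bar\varepsilon_n=\varepsilon_n$ if $r\ne r_0$, and $\bar\varepsilon_n=\varepsilon_n\log^3n$ if $r=r_0$. Probabilities refer to the sample and the new predictor jointly.

**Theorem.** *Assume (B.1) and let $0\le\zeta<1/2$.*

*(a) If $\zeta>0$, or if (B.4) holds, the estimator (4) satisfies*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\{\mathcal E_\zeta(\hat F,X)>t\bar\varepsilon_n\}=0.$$

*(b) There is $c>0$ such that, with the infimum taken over all estimators,*

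$$\liminf_{n\to\infty}\inf_{\tilde F}\sup_{P\in\mathcal P}P\{\mathcal E_\zeta(\tilde F,X)\ge c\varepsilon_n\}\ge1/4.$$

Hence $\varepsilon_n$ is the exact minimax rate for every $r\ne r_0$. The upper bound carries over to the conditional quantiles $Q(\alpha\mid x)=\inf\{y:F(y\mid x)\ge\alpha\}$.

**Corollary.** *Assume (B.1), and fix $P\in\mathcal P$ and $0<\zeta<1/4$. If $Q(\cdot\mid X)$ is almost surely Lipschitz on $[\zeta,1-\zeta]$, with a constant that may depend on $X$, then*

$$\sup_{2\zeta\le\alpha\le1-2\zeta}|\hat Q(\alpha\mid X)-Q(\alpha\mid X)|=O_P(\bar\varepsilon_n).$$

A change of estimator is necessary. Let $\hat F^{(p)}$ be the estimator of Chen and Müller, which maximizes the binomial likelihood at each $y$ using an intercept and the first $p$ true FPCs. If no maximizer exists, fitted probabilities are taken as limits along a maximizing sequence.

**Proposition.** *Assume (B.1) and let $0\le\zeta<1/2$. There is $c>0$ such that, for every deterministic sequence $p=p(n)$,*

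$$\liminf_{n\to\infty}\sup_{P\in\mathcal P}P\{\mathcal E_\zeta(\hat F^{(p)},X)\ge cn^{-(r-1)/(2r)}\}\ge3/32.$$

For every $r>1$, the exponent $(r-1)/(2r)$ is strictly smaller than that of $\varepsilon_n$.

## 5. Discussion

Monotonicity in $y$ takes the place of a smoothness assumption. An increment of the linear predictor is a nonnegative affine function of $x$. If it has a small mean, it must be small at every point of moderate leverage (Lemma 3). Coarse levels then dominate the error when $rh>1$, and fine levels dominate when $rh<1$. The equation $rh=1$ gives $r=1+\sqrt2$.

In the slower regime, the least favorable laws perturb the distribution function of each subject at a different, unknown response level. The two regimes are reminiscent of the dense and sparse zones in wavelet estimation (Donoho *et al.*, 1996).

Some limitations remain. The eigenvalue bound, and the slope bound for all $y$, are not assumed in the consistency theorem of Chen and Müller. Our estimator uses $r$, $B$ and $L$ and requires fully observed curves. The lower bounds concern the whole class $\mathcal P$, and faster rates may hold on subclasses such as Gaussian predictors. At $r=r_0$ our bounds differ by the factor $\log^3n$.

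## Appendix: Auxiliary results and proofs

Constants $c,C>0$ may change from line to line. They depend only on $r,B,L,G,\zeta$ and, unless stated otherwise, on the fixed integer $M\ge M_0$. We take $n$ large, and all limits are uniform over $\mathcal P$.

We use two published inequalities.

(I) (Pinelis, 1994, Theorem 3.3.) Suppose independent centered vectors in a Hilbert space have norms at most $b$, and their expected squared norms sum to at most $v$. Then the norm of their sum exceeds $C(\sqrt{vs}+bs)$ with probability at most $2e^{-s}$, where $C$ is absolute.

(II) (Tropp, 2012, Theorem 4.1.) For fixed symmetric $d\times d$ matrices $C_i$ and independent random signs $\epsilon_i$,
$$P\Big(\Big\|\sum\epsilon_iC_i\Big\|\ge t\Big)\le2d\exp\Big\{-t^2\Big/\Big(2\Big\|\sum C_i^2\Big\|\Big)\Big\}.$$

Write $\delta_l=\omega_l2^{-hl}$ and $\rho_l=(v_lp_l)^{1/2}$.

**Lemma 1.** *We have $n\tau^{1/h}\ge n^c$ and $2^J\le n$. For $l\le J$,*

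$$p_l\le\tau n^{1-c},\qquad\omega_l\max(p_l,q_l)\le n^{1-c},\qquad\min(2^l,p_l)p_l^{-r}\le\rho_l^2.$$

*Moreover $\sum_{l\le J}(\omega_l^{-1}+\delta_l^{1/2})\le C$ and $\sum_{l\le J}\omega_l\rho_l\le C\bar\varepsilon_n$.*

*Proof.* The exponent of $\varepsilon_n$ is smaller than $h$. For $r>r_0$ this follows from $r>2$, and otherwise from $(r+1)^2<2(r^2+1)$. Hence $n\tau^{1/h}\ge n^c$, $2^J\le\tau^{-1/h}\le n$ and $\omega_l\le C\log^2n$. Also

$$p_l\le(n/\tau)^{1/r}=n\tau(n\tau^{1/h})^{-(r-1)/r},\qquad q_l\le n^{2/(r+1)}.$$

By the definition of $p_l$, one of $2^lp_l^{-r}$ and $p_l^{1-r}$ equals $v_lp_l$. This proves the three displayed bounds. The first sum is bounded by the definition of $\omega_l$.

For the second sum, write $\rho_l^2=\min(a_l,b_l)$, where

$$a_l=\{(l+1)/n\}^{r/(r+1)}2^{l(1-rh)/(r+1)},\qquad b_l=v_l^{(r-1)/r}.$$

The number $rh-1$ has the sign of $r-r_0$. If $r>r_0$, then $a_l\le C2^{-cl}\varepsilon_n^2$ and $\omega_l\le1+l^2$. If $r=r_0$, then $a_l\le C\varepsilon_n^2$ for $l\le J$. Both cases give the claim.

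If $r<r_0$, then $v_{l_*}\asymp2^{-rl_*}$. Since $r-h=(r^2+1)/(r+1)$, we get $a_{l_*}\asymp b_{l_*}\asymp2^{-(r-1)l_*}\asymp\varepsilon_n^2$. Using $a_l$ for $l\le l_*$ and $b_l$ for $l>l_*$ gives $\rho_l\le C2^{-c|l-l_*|}\varepsilon_n$. Finally, $\omega_l\le1+(l-l_*)^2$. ∎

Introduce $n$ further independent copies $z_1',\dots,z_n'$ of $(1,X)$, called test points. Let $T$ be the collection of those that are $M$-regular, and let $V=S\cup T$.

**Lemma 2.** *(a) $P(X\text{ is not }M\text{-regular})\le C/M$, with $C$ independent of $M$.*

*(b) With probability tending to one, for all $l\le J$ and $p\in\{p_l,q_l\}$,*

$$\Gamma(T)\le4A_p(S),\qquad\max_{z\in V}\langle z,A_p(S)^{-1}z\rangle\le M\omega_lp.\tag{5}$$

*Proof.* (a) Start from $z_1,\dots,z_n,(1,X)$ and discard the points with $\|x\|>M/4$. Their expected number is at most $Cn/M^2$. Then delete, one at a time, any point that violates a constraint (2) for the current collection, with $M/4$ in place of $M$. The final collection is $(M/4)$-balanced.

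For the current collection $W$, consider the usual determinant potential $\Phi_p=\log\det\{\mathrm{Id}+p^r\Gamma(W)\}\ge0$. Deleting $z$ lowers it by

$$-\log\{1-n^{-1}\langle z,A_p(W)^{-1}z\rangle\}\ge n^{-1}\langle z,A_p(W)^{-1}z\rangle.$$

So the constraint $(l,p)$ causes at most $4n\Phi_p^0/(M\omega_lp)$ deletions, where $\Phi_p^0$ is the potential of all $n+1$ points.

The operator $E(z\otimes z)$ is a rank one perturbation of the covariance operator and has bounded trace. Its eigenvalues are therefore at most $Ck^{-r}$. Hadamard's inequality in its eigenbasis and Jensen's inequality give

$$E\Phi_p^0\le\sum_k\log(1+Cp^rk^{-r})\le Cp.$$

The expected number of deletions is thus at most $(Cn/M)\sum_l\omega_l^{-1}\le Cn/M$. The largest balanced subcollection contains the final one and is a symmetric function of the points. Exchangeability proves (a).

(b) Let $W$ now be the largest $(M/4)$-balanced subcollection of the $2n$ points $z_i,z_i'$. Then $T\subset W$. Let $W_1$ consist of the members of $W$ that come from $z_1,\dots,z_n$. Given the unordered pairs $\{z_i,z_i'\}$, the collection $W$ is fixed, and $W_1$ is determined by independent fair choices within pairs.

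Fix $(l,p)$ and put $A=A_p(W)$. For the two members $z$ of pair $i$, let $B_i$ and $B_i'$ be the operators $n^{-1}I(z\in W)A^{-1/2}(z\otimes z)A^{-1/2}$. They act on a space of dimension at most $2n$, and their total sum is at most $\mathrm{Id}$. By Lemma 1 each has norm at most $Cn^{-c}$. Thus $\|\sum(B_i-B_i')^2\|\le2\|\sum(B_i^2+B_i'^2)\|\le Cn^{-c}$. Moreover,

$$A^{-1/2}\{\Gamma(W_1)-\Gamma(W)/2\}A^{-1/2}=\tfrac12\sum\epsilon_i(B_i-B_i').$$

By (II), with probability tending to one this has norm at most $1/4$ for all $(l,p)$. In that case $A_p(W_1)\ge A_p(W)/4$, so $W_1$ is $M$-balanced and $W_1\subset S$. Hence $A_p(S)\ge A_p(W)/4$, which gives (5). ∎

Call a block *active* if $G(\mathcal I)$ meets $(\zeta,1-\zeta)$. Under the assumptions of part (a) of the Theorem, every active block satisfies

$$|\mathcal I|\le C,\qquad c\le\psi'\le C,\qquad\psi'\text{ is }C\text{-Lipschitz},\qquad G(1-G)\le Cw\text{ on }\mathcal I.\tag{6}$$

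For $\zeta>0$, the active blocks belong to a finite set that does not depend on $n$, and (6) follows by compactness. For $\zeta=0$, (B.4) makes $\operatorname{logit}\circ\,G$ bi-Lipschitz. This bounds $|\mathcal I|$, and on $\mathcal I$ it gives $G'\asymp G(1-G)\asymp w$ and $|G''|\le Cw$.

Write $\theta_u=\theta(y_u)$. A *cell of level $l\le J_w$* is an interval $[a+(j-1)w2^{-l},\,a+jw2^{-l}]$ with $1\le j\le2^l$.

**Lemma 3.** *There is an event $\Omega$, not depending on $Y_1,\dots,Y_n$, with $P(\Omega)\to1$, on which (5) and the following hold.*

*(a) In every block, $\langle\theta(y),z\rangle\in\mathcal I$ whenever $y_a\le y\le y_{a+w}$ and $\|x\|\le M$.*

*(b) For every cell $[u',u]$ of level $l$ in an active block, $\|\theta_u-\theta_{u'}\|\le C$, and $0\le\langle\theta_u-\theta_{u'},z\rangle\le C\delta_l$ for all $z\in V$.*

*Proof.* Let $F_M(y)=P(Y\le y\mid\|X\|\le M)$, which is continuous. Since $M\ge M_0$, we have $P(\|X\|\le M)\ge1/2$. So Step 2 uses at least $n/4$ responses, with probability tending to one. Given their number, the values $F_M(y_u)$ are uniform order statistics.

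There are at most $2n$ cells, and each has length $\gamma=w2^{-l}\ge w(\tau/w)^{1/h}\ge\tau^{1/h}$. By the binomial Chernoff bound, $F_M(y_u)-F_M(y_{u'})\in[3\gamma/4,5\gamma/4]$ except with probability $2e^{-cn\gamma}$. The same relative bounds hold for $F_M(y_u)$ and $1-F_M(y_u)$ at block endpoints. Conditionally on the second half of the sample, another Chernoff bound gives

$$\frac1n\sum_{i\le n}I(\|X_i\|\le M)\{F(y_u\mid X_i)-F(y_{u'}\mid X_i)\}\le2\gamma,\tag{7}$$

except with probability $e^{-cn\gamma}$. Let $\Omega$ be the event that all these bounds and (5) hold. Lemmas 1 and 2 give $P(\Omega)\to1$.

By (1), $|\beta_0(y)-g\{F_M(y)\}|\le BM$. On $\Omega$ we have $a-w/2\le F_M(y)\le a+3w/2$ for $y_a\le y\le y_{a+w}$. This proves (a). Taking $x=0$ shows that $\beta_0(y)\in\mathcal I$, so $b=\theta_u-\theta_{u'}$ has norm at most $C$.

Put $f=\langle b,\cdot\rangle$ and $m=\max_Vf$. Monotonicity of $F$ gives $f\ge0$ on $V$ almost surely. By (6) and (7), $n^{-1}\sum_Sf\le C2^{-l}$. The Cauchy–Schwarz inequality and (5) now give

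$$m^2\le M\omega_lq_l\langle b,A_{q_l}(S)b\rangle\le C\omega_lq_l(m2^{-l}+q_l^{-r})=C\omega_l(m2^{-hl}+2^{-2hl}).$$

Hence $m\le C\delta_l$. ∎

For functions on $V$, put $\|f\|_*^2=n^{-1}\sum_{z\in V}f(z)^2$. Within a block, let $D_l(z)$ be the maximum of $|\langle\hat\theta_u-\theta_u,z\rangle|$ over nodes of level at most $l$, and let $D_{-1}=0$.

**Lemma 4.** *There is an event $\Omega'\subset\Omega$ with $P(\Omega')\to1$ such that, in every active block,*

$$E\{\|D_{J_w}\|_*I(\Omega')\}\le Cw^{-1/2}\bar\varepsilon_n.$$

*Proof.* Condition on everything except $Y_1,\dots,Y_n$, and assume that $\Omega$ holds. Fix an active block and a level $l\le J_w$. Put $A=A_{p_l}(S)$ and $\|b\|_A^2=\langle b,Ab\rangle$. By (5) and Cauchy–Schwarz, for any vector $b$ and function $R$,

$$\|\langle b,\cdot\rangle\|_*\le C\|b\|_A,\qquad\max_{z\in V}\langle b,z\rangle^2\le C\omega_lp_l\|b\|_A^2,\qquad\Big\|\frac1n\sum_SR(z_i)z_i\Big\|_{A^{-1}}\le\|R\|_*.\tag{8}$$

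Set $\theta_{a^-}=\hat\theta_{a^-}$, $b_u=\theta_u-\theta_{u^-}$ and $f_u=\langle b_u,\cdot\rangle$. Then $\|b_u\|\le C$ for every node. For $j\ge1$ the cells $[u^-,u]$, $u\in U_j$, are disjoint. By Lemma 3 and (6), on $V$,

$$0\le f_u\le C\delta_j,\qquad\sum_{u\in U_j}f_u\le C,\qquad\sum_{u\in U_j}f_u^2\le C\delta_j.\tag{9}$$

*The noise.* For $z_i\in S$ and $u\in U_l$, let

$$\eta_{iu}=(Z_{iu}-Z_{iu^-})/w-\psi(\langle\theta_u,z_i\rangle)+\psi(\langle\theta_{u^-},z_i\rangle).$$

The vectors $(\eta_{iu})_{u\in U_l}$ are centered and independent over $i$, and

$$E\eta_{iu}^2\le C\delta_l/w,\qquad\sum_uE\eta_{iu}^2\le C/w,\qquad\sum_u|\eta_{iu}|\le2/w.\tag{10}$$

For $l\ge1$ this follows from $E\eta_{iu}^2\le Cf_u(z_i)/w$, (9) and the disjointness of the cells. For $l=0$ it follows from the last bound in (6), since $\delta_0=1$.

For each node $u$ of level at most $l$, define

$$H_u=\frac1n\sum_S\psi'(\langle\theta_u,z_i\rangle)z_i\otimes z_i+p_l^{-r}\mathrm{Id}.$$

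Since $H_u\ge cA$, we have $\|H_u^{-1}b\|_A\le C\|b\|_{A^{-1}}$. For $u\in U_l$, put

$$s_u=H_u^{-1}\frac1n\sum_S\eta_{iu}z_i,\qquad\sigma_u=\langle s_u,\cdot\rangle,\qquad\bar\sigma_l=\max_{u\in U_l}|\sigma_u|.$$

Fix $z\in V$ and let $k_u=\langle H_u^{-1}z,\cdot\rangle$, so that $\sigma_u(z)=n^{-1}\sum_Sk_u(z_i)\eta_{iu}$. By (5) and (8), both $\max_V|k_u|$ and $\|k_u\|_*^2$ are at most $C\omega_lp_l$.

We also need to bound the envelope $K_j=\max\{|k_u|:u\text{ has level at most }j\}$. For $u\in U_j$ with $1\le j\le l$, use the identity

$$H_u^{-1}-H_{u^-}^{-1}=H_u^{-1}(H_{u^-}-H_u)H_{u^-}^{-1}.$$

Together with (6) and (8), it gives $\|k_u-k_{u^-}\|_*\le C\|f_uK_{j-1}\|_*$. Since $K_j\le K_{j-1}+\{\sum_{U_j}(k_u-k_{u^-})^2\}^{1/2}$, (9) yields $\|K_j\|_*\le(1+C\delta_j^{1/2})\|K_{j-1}\|_*$. By Lemma 1,

$$\|K_l\|_*^2\le C\omega_lp_l.\tag{11}$$

Put $\kappa=\omega_lp_l/(nw)$. As $w2^{-hl}\ge\tau$, Lemma 1 gives $\kappa\le n^{-c}\delta_l$. By (10), each $\sigma_u(z)$ has summands bounded by $C\kappa$ and variance at most $C\delta_l\kappa$. Apply (I), take a union bound over at most $2^l$ nodes, and integrate the tail. This gives

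$$E\bar\sigma_l(z)^2\le C\{(l+1)\delta_l\kappa+(l+1)^2\kappa^2\}\le C(l+1)\delta_l\kappa=C\omega_l^2\rho_l^2/w.\tag{12}$$

Next consider the Euclidean vector $(\sigma_u(z))_{u\in U_l}$. By (10) and (11), its summands have norms at most $C\kappa$, and their expected squared norms sum to at most $C\kappa$. Apply (I) with $s=3\log n$. There are at most $2n$ points $z$ and $C\log^2n$ pairs of a block and a level. So, with probability tending to one, simultaneously for all of them,

$$\sum_{u\in U_l}\sigma_u(z)^2\le C(\kappa\log n+\kappa^2\log^2n)\le\delta_l.\tag{13}$$

Let $\Omega'$ be the part of $\Omega$ on which this holds.

*The recursion.* For $u\in U_l$ and $z\in V$, write $t=\langle\theta_u,z\rangle$, $t^-=\langle\theta_{u^-},z\rangle$, $e=\langle\hat\theta_{u^-}-\theta_{u^-},z\rangle$ and $\sigma=\sigma_u(z)$. Define

$$R_u(z)=\{\psi(t+e+\sigma)-\psi(t+e)-\psi'(t)\sigma\}+\{\psi(t+e)-\psi(t^-+e)-\psi(t)+\psi(t^-)\}.$$

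Substitution in (3) gives

$$\Psi_u(b_u+s_u)=\frac1n\sum_SR_u(z_i)z_i+p_l^{-r}b_u.$$

By (6), $|R_u|\le C(\sigma^2+|\sigma e|+|f_ue|)$. Also $|e|\le D_{l-1}$, and in particular $e=0$ when $l=0$. On $\Omega'$, (9) and (13) therefore imply

$$\sum_{u\in U_l}R_u^2\le C\delta_l(\bar\sigma_l^2+D_{l-1}^2).\tag{14}$$

Because $\psi'\ge c$, we have $\langle\Psi_u(b)-\Psi_u(b'),b-b'\rangle\ge c\|b-b'\|_A^2$. With (8), this shows that $d_u=\hat b_u-b_u-s_u$ satisfies

$$\|d_u\|_A\le C\|\Psi_u(b_u+s_u)\|_{A^{-1}}\le C(p_l^{-r/2}+\|R_u\|_*).$$

Split $d_u=d_u'+d_u''$ into two multiples of itself, with $\|d_u'\|_A\le Cp_l^{-r/2}$ and $\|d_u''\|_A\le C\|R_u\|_*$. Using either the first bound in (8), summed over $u$, or the second bound, we obtain

$$\Big\|\max_u|\langle d_u',\cdot\rangle|\Big\|_*^2\le C\min(2^l,\omega_lp_l)p_l^{-r}\le C\omega_l\rho_l^2.$$

The first bound in (8) and (14) give

$$\Big\|\max_u|\langle d_u'',\cdot\rangle|\Big\|_*^2\le C\sum_u\|R_u\|_*^2\le C\delta_l(\|\bar\sigma_l\|_*^2+\|D_{l-1}\|_*^2).$$

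Since $\hat\theta_u-\theta_u=(\hat\theta_{u^-}-\theta_{u^-})+s_u+d_u$, on $\Omega'$ we have

$$\|D_l\|_*\le(1+C\delta_l^{1/2})\|D_{l-1}\|_*+C(\|\bar\sigma_l\|_*+\omega_l\rho_l).$$

By Lemma 1, the product of the factors $1+C\delta_l^{1/2}$ is bounded. Iterating, taking expectations and using (12) gives the bound $Cw^{-1/2}\sum_l\omega_l\rho_l\le Cw^{-1/2}\bar\varepsilon_n$. ∎

### Proof of the Theorem, part (a).

Fix $M$, assume that $\Omega$ holds, and let $z\in T$. Suppose $y_a\le y<y_{a+w}$. If the block is active, then (6), monotonicity and Lemma 3 at level $J_w$ give

$$|\hat F_M(y\mid x)-F(y\mid x)|\le Cw\{D_{J_w}(z)+\delta_{J_w}\}.$$

Here $w\delta_{J_w}\le2\tau\omega_{J_w}\le C\varepsilon_n$. If the block is not active, both values lie in $G(\mathcal I)$, and their clipped versions agree.

For $y$ outside all blocks, use monotonicity and Lemma 3(a) in the outermost blocks, where $w<2\tau$. The error is at most $C\tau$ if $\zeta=0$, and the clipped error is zero for large $n$ if $\zeta>0$. Thus

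$$\mathcal E_\zeta(\hat F_M,x)\le C\varepsilon_n+C\sum_{\text{active blocks}}wD_{J_w}(z).$$

Each test point has the same joint law with the sample as $X$ does. Also $n^{-1}\sum_T|f|\le\|f\|_*$ and $\sum_{\text{blocks}}w^{1/2}\le C$. Lemma 4 and Markov's inequality give

$$P\{X\text{ is }M\text{-regular},\ \mathcal E_\zeta(\hat F_M,X)>t\bar\varepsilon_n\}=E\,\frac1n\sum_{z\in T}I\{\mathcal E_\zeta(\hat F_M,x)>t\bar\varepsilon_n\}\le o(1)+\frac{C_M}t.$$

By Lemma 2(a), for any integer $M_1\ge M_0$,

$$P\{\mathcal E_\zeta(\hat F,X)>t\bar\varepsilon_n\}\le\frac C{M_1}+\sum_{M_0\le M\le M_1}\Big\{o(1)+\frac{C_M}t\Big\}.$$

Let $n\to\infty$, then $t\to\infty$, and then $M_1\to\infty$. ∎

### Proof of the Theorem, part (b).

*The predictors.* Let $d=2^m$. For $0\le j\le m$, divide $\{1,\dots,d\}$ into $2^j$ equal intervals, and let $I_j(i)$ be the one containing $i$. Take orthonormal functions $\phi_I$ indexed by all these intervals. Let $X$ be uniform on the points

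$$x_i=c_0\sum_{j=0}^m2^{-j(r-1)/2}\phi_{I_j(i)},\qquad1\le i\le d.\tag{15}$$

Then $\|X\|^2\le Cc_0^2$. The terms up to level $j$ lie in a space of dimension less than $2^{j+1}$, and the remainder has squared norm at most $Cc_0^22^{-j(r-1)}$. Hence $\sum_{k\ge2^{j+1}}\lambda_k\le Cc_0^22^{-j(r-1)}$, and so $\lambda_k\le Cc_0^2k^{-r}$. Fix $c_0$ small enough for (B.3).

The indicator of an interval of level $j$ equals $\langle\beta,x_i\rangle$ for a slope $\beta$ of norm $c_0^{-1}2^{j(r-1)/2}$. The slopes of different intervals are orthogonal.

Put $t_1=g(1/2)$ and choose a small $a_0>0$ with $G(t_1+a_0)<1-\zeta$. Define a ramp and a tent by

$$\chi(v)=\min\{\max(v,0),1\},\qquad\varphi(v)=\max\{\min(v,1-v),0\}.$$

*The case $r\le r_0$.* Let $N$ be a power of two, let $K$ be the smallest power of two with $K\ge N^{(r-1)/2}$, and let $d=NK$. Then $K\asymp d^h$. Divide the indices into $N$ consecutive groups of size $K$, and let $\nu(i)\in\{1,\dots,N\}$ be the group of $i$. With $\delta=a_0/K$, define the baseline linear predictor

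$$\Lambda_0(y,i)=t_1+\min(y,0)+\max(y-d,0)+\delta\sum_{k=0}^{K-1}\chi\{y-kN-\nu(i)+1\}.$$

At $y=kN+j$, with $0\le k<K$ and $0\le j\le N$, the sum equals $k+I\{\nu(i)\le j\}$. The set $\{i:\nu(i)\le j\}$ is a disjoint union of dyadic intervals, at most one from each level up to $\log_2N$. This is the familiar binary tree representation of thresholds, used for example by Dwork *et al.* (2010).

It follows that $\Lambda_0(y,\cdot)$ is affine in $x_i$, with a slope of norm at most $C\delta N^{(r-1)/2}\le Ca_0$. Linear interpolation extends this to all $y\in[0,d]$, and the slope can be taken to be zero elsewhere. Fix $a_0$ so that the bound is at most $B/2$.

Let $\mathcal S$ be the set of vectors $s=(s_1,\dots,s_d)$ that map each group bijectively onto $\{0,\dots,K-1\}$. With $\Delta=c_1d^{-(r-1)/2}$, put

$$F_s(y\mid x_i)=G\big[\Lambda_0(y,i)+\Delta\varphi\{y-s_iN-\nu(i)+1\}\big].\tag{16}$$

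For small $c_1$ we have $\Delta\le\delta/2$. Each tent then sits on a ramp of larger slope, so $F_s(\cdot\mid x_i)$ is a continuous distribution function. At any $y$, at most one index $i$ has a nonzero tent. The additional slope therefore has norm at most $C\Delta d^{(r-1)/2}=Cc_1\le B/2$. All these laws belong to $\mathcal P$.

Given $X=x_i$, the density of (16) differs from the baseline density on one unit interval only. There the baseline density is at least $c\delta$, and the difference is at most $C\Delta$. The chi-squared divergence, and hence the Kullback–Leibler divergence, is at most $C\Delta^2/\delta$.

Choose $N$ so that $d^{r-h}\asymp n/\log n$. Then $\Delta\asymp c_1\varepsilon_n$ and $\log K\asymp\log n$. The Kullback–Leibler divergence of the whole sample from the baseline is at most

$$Cn\Delta^2/\delta\le Cc_1^2nd^{1-r+h}\le Cc_1^2d\log K.\tag{17}$$

Different values of $s_i$ give clipped distribution functions at supremum distance at least $c_2\Delta$, as is seen at the peak of a tent. Given an estimator $\tilde F$, let $\tilde s_i$ index the candidate nearest to $[\tilde F(\cdot\mid x_i)]_\zeta$. If $\tilde s_i\ne s_i$, then $\mathcal E_\zeta(\tilde F,x_i)\ge c_2\Delta/2$.

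We finish with Fano's argument for approximate recovery (see Duchi and Wainwright, 2013). Let $s$ be uniform on $\mathcal S$, and let $\mathcal A$ be the event that $\tilde s$ and $s$ agree in at least $d/2$ places. If the data were drawn from the baseline independently of $s$, the probability of $\mathcal A$ would be

$$\pi_0\le\frac{2^dK^{d/2}}{(K!)^N}\le(2e)^dK^{-d/2}\le K^{-d/4}$$

for large $n$. The data processing inequality and (17) give $P(\mathcal A)\log(1/\pi_0)\le Cc_1^2d\log K+\log2$. Thus $P(\mathcal A)\le1/2$ for small $c_1$, and the expected fraction of wrong coordinates is at least $1/4$. Since $X$ is uniform and independent of the sample, the claim follows.

*The case $r>r_0$.* Use (15) with $d\asymp n^{1/(r+1)}$, and let $\Delta=c_1d^{-r/2}\asymp c_1\varepsilon_n$. For $s\in\{0,1\}^d$, put

$$F_s(y\mid x_i)=G\{t_1+\min(y,0)+\max(y-1,0)+a_0\chi(y)+\Delta s_i\varphi(y)\}.$$

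The slope has norm at most $C\Delta d^{1/2}d^{(r-1)/2}=Cc_1$, so these laws belong to $\mathcal P$ for small $c_1$. Sample laws whose indices differ in one coordinate have Kullback–Leibler divergence at most $Cn\Delta^2/d\le Cc_1^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

As in Assouad's lemma, any estimate of $s_i$ is therefore wrong with probability at least $1/4$ under the uniform prior. The reduction to the nearest candidate completes the proof. ∎

### Proof of the Corollary.

Write $\mathcal E=\mathcal E_\zeta(\hat F,X)$, and suppose that $\mathcal E<\zeta$ and $2\zeta\le\alpha\le1-2\zeta$. Then $\hat F\ge\alpha$ implies $F\ge\alpha-\mathcal E$, and $F\ge\alpha+\mathcal E$ implies $\hat F\ge\alpha$. Hence

$$Q(\alpha-\mathcal E\mid X)\le\hat Q(\alpha\mid X)\le Q(\alpha+\mathcal E\mid X).$$

The Lipschitz property and part (a) of the Theorem give the result. ∎

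### Proof of the Proposition.

Suppose first that $p\le n^{1/r}$. Take any law (16) with $d\ge4n^{1/r}$ and $d\asymp n^{1/r}$. The proof that these laws belong to $\mathcal P$ applies to every $r>1$ and every $N$.

Let $E_j$ denote averaging over the intervals of level $j$. The Gram operator of (15) under the uniform law is $c_0^2\sum_j2^{-jr}E_j$. After centering, its eigenspaces with positive eigenvalues are the ranges of $E_j-E_{j-1}$, $1\le j\le m$, and the eigenvalues decrease strictly in $j$. As functions of $i$, the FPCs are eigenvectors of this centered operator. The first $d/2-1\ge p$ of them therefore agree at $x_{2i-1}$ and $x_{2i}$, and so does $\hat F^{(p)}$.

These two points lie in the same group, so $s_{2i-1}\ne s_{2i}$. At one of them the error is at least $c_2\Delta/2\asymp n^{-(r-1)/(2r)}$. The error at $X$ is thus this large with probability at least $1/2$.

Now suppose that $p>n^{1/r}$. Let $Y$ have distribution function $G$ and be independent of $X$. Let $X$ take $p+1$ nonzero orthogonal values, small enough for (B.3). Give probability $1/(2k)$ to each of $k=\lceil n^{1/r}\rceil$ of these values, and spread the remaining mass over the others.

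The model with an intercept and $p$ FPCs is saturated. At an observed value of $X$, the estimate $\hat F^{(p)}$ is therefore the empirical distribution function of the responses at that value. With probability at least $1/2-o(1)$, the new predictor equals a value observed $m$ times, where $1\le m\le2n/k$.

A sum of $m$ independent signs has second moment $m$ and fourth moment at most $3m^2$. By the Paley–Zygmund inequality, the error at the median of $Y$ is at least $1/(4\sqrt m)$ with conditional probability at least $3/16$. After clipping, it is still at least $c(k/n)^{1/2}\ge cn^{-(r-1)/(2r)}$. ∎
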